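# Mediated Punishment

Claude

*Autonomous unpublished manuscript*

## Abstract

I characterize the payoffs that patient long-lived players can obtain when they interact with short-lived players through a mediator. The stage game is finite, and long-lived players observe a common signal. I assume that they cannot move the signal's support, that their deviations are statistically detectable, and that the short-lived players' best replies are nondegenerate. No pairwise identifiability is needed. At every discount factor, equilibrium payoffs lie in a set defined by one-period programs. They converge to this set if it has nonempty interior or if only one player is long-lived. The minmax folk theorem can fail: the lower boundary of the set depends on how well punishments can be concealed from short-lived players, and it is given by exponential and relative-entropy formulas. In a two-by-two trading game with rational parameters, the seller's lowest limit payoff is a transcendental number strictly above his minmax payoff, and hiding the past from buyers strictly raises their best limit payoff.

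## 1. Introduction

Fudenberg, Kreps, and Maskin (1990) and Fudenberg and Levine (1994) showed that the folk theorem fails when patient players face short-lived opponents. Short-lived players take only myopic best replies. Under noisy monitoring, this makes both rewards and punishments costly, and patience does not remove the cost.

Vong (2025) shows that a mediator can remove it in a trading game with binary output. His mediator rewards the seller by secretly letting him exert less effort. Vong leaves open what mediation achieves in other games, and he identifies the obstacle: short-lived players see past outcomes and learn from them about what the mediator is hiding.

I answer this question for finite games with any number of long-lived and short-lived players, under the support, detectability, and nondegeneracy assumptions of Section 2. The main result identifies the entire limit set of equilibrium payoffs, with the usual interiority condition when several players are long-lived. It applies whether short-lived players see past signals, a coarse record of each signal, or nothing.

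The answer is not, in general, a folk theorem. Mediation removes the cost of rewards, but it need not remove the cost of punishments. This distinction cannot appear in Vong's game, where refusing to trade is a stage equilibrium that minmaxes the seller. In other games, short-lived players take a punishing action only if they expect the punished player to do something costly, and he must be paid to do it. A mediator can avoid this payment by secretly excusing him, or by recommending punishments that short-lived players would refuse if they knew the situation. Either secret leaks through the record. Two families of one-period programs measure the resulting constraints, and I show that there are no others beyond feasibility.

The construction reduces the filtering problem to one number. Play is divided into blocks. In each block the mediator secretly selects a *real* mode or, with small probability, a *cover* mode. Short-lived players need only track the odds of the real mode. The mediator uses these odds as a currency: it may overdraw its budget of continuation payoffs in the real mode, provided that the record makes the real mode correspondingly less likely. The exchange rate varies with the odds, which is why there is one program for each exchange rate.

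An example shows that the new constraints matter. In a two-by-two trading game, the seller's minmax payoff is $1$, yet his lowest equilibrium payoff converges to a transcendental number close to $1.166$. Hence no semialgebraic formula with rational coefficients can describe the limit set in general. The constraint cuts off part of the efficiency frontier, and it disappears if buyers see no record.

**Related literature.** Vong (2025) is the closest paper. Fudenberg and Levine (1994) characterize limit perfect public equilibrium payoffs, and Tomala (2009) does so for recursive mediation. I allow all communication equilibria.

When every player is long-lived, Renault and Tomala (2004) characterize undiscounted communication equilibrium payoffs, and Sugaya (2015) reports a characterization of the discounted limit under general monitoring. I claim no novelty for that case. I use Renault and Tomala's idea of deviations that the mediator cannot tell apart. Statistical tests whose outcome the tested player cannot predict come from Abreu, Milgrom, and Pearce (1991), Fong, Gossner, Hörner, and Sannikov (2011), Rahman (2014), Sugaya (2015), and Sugaya and Wolitzky (2025). My use of duality for transfers that depend on recommendations follows Rahman and Obara (2010).

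The cover mode resembles a commitment type (Fudenberg and Levine, 1992), although here the mediator creates it and must provide its incentives. Gossner (2011) applies the chain rule for relative entropy to reputation, and Gossner and Tomala (2007) obtain an entropy formula for a different minmax problem, in which punishers correlate secretly. Ekmekci (2011) and Bhaskar and Thomas (2019) show how censoring records can sustain trade. Here censorship affects the limit set only through punishments.

## 2. Limits to punishment

Time is $t=0,1,\dots$. Players $i=1,\dots,n$ are long-lived and have discount factor $\delta\in(0,1)$. Finitely many other players, possibly none, are replaced every period. The finite set of action profiles is $A=A_1\times\dots\times A_n\times B$, where $B$ is the set of profiles of the short-lived players. Player $k$'s expected stage payoff is $u_k(a)$, and $u:=(u_1,\dots,u_n)$. Long-lived players maximize expected normalized discounted payoffs.

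Profile $a$ generates a signal $y$ in a finite set $Y$ with probability $p(y|a)$. The mediator and the long-lived players observe $y$. Future short-lived players observe the *record* $\varphi(y)$, where $\varphi$ is a fixed map on $Y$. Public monitoring is the case $\varphi(y)=y$. Realized payoffs convey no further information.

The mediator commits to a device that sends each player a private message from a finite set at the start of each period, as a random function of past messages and signals. A *communication equilibrium* is a device together with a Nash equilibrium of the game it induces. It is a *strong sequential communication equilibrium* (SSCE) if the strategies are sequentially rational under beliefs obtained from vanishing trembles by the players alone (Gerardi and Myerson, 2007; Vong, 2025).

Let $\mathcal M\subseteq\Delta(A)$ be the polytope of distributions that short-lived players are willing to obey. Thus $\mu\in\mathcal M$ if
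$$\sum_{a_{-k}}\mu(a)\,[u_k(a)-u_k(a_k',a_{-k})]\ge0$$
for every short-lived $k$ and all $a_k,a_k'$. Let $\Sigma$ be the union of the supports of these distributions. The set $\mathcal M^\circ$ of those with support $\Sigma$ is dense in $\mathcal M$. I maintain three assumptions.

**Assumption 1 (Support).** The support of $p(\cdot|a)$ depends only on the short-lived players' actions.

**Assumption 2 (Nondegeneracy).** $\Sigma=A_1\times\dots\times A_n\times B^*$ for some $B^*\subseteq B$.

**Assumption 3 (Detectability).** For every long-lived $i$, action $a_i$, and mixture $\alpha_i\in\Delta(A_i\setminus\{a_i\})$, there is $a_{-i}$ such that $(a_i,a_{-i})\in\Sigma$ and $p(\cdot|\alpha_i,a_{-i})\ne p(\cdot|a_i,a_{-i})$.

Assumption 1 allows short-lived players' actions to be observed. With one short-lived player, Assumption 2 holds if each of her weakly dominated actions is strictly dominated. Assumption 3 allows some profiles, such as no trade, to reveal nothing. It also allows different players' deviations to look identical.

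Let $\Omega:=\{(a,y):a\in\Sigma,\ p(y|a)>0\}$. For $\nu\in\Delta(\Sigma)$, write $\nu p$ for the distribution $\nu(a)p(y|a)$ on $\Omega$, $\mathbf E_\nu$ for its expectation, and $\bar p_\nu$ for the induced distribution of the record. More generally, $\bar Q$ is the distribution of the record under $Q\in\Delta(\Omega)$. Relative entropy is $\mathrm{KL}(Q\|Q'):=\sum Q\log(Q/Q')$.

A transfer $x:\Omega\to\mathbf R$, which depends on the recommended profile and the signal, *enforces* $\nu$ for player $i$ if, for all $a_i\neq a_i'$,
$$\sum_{a_{-i}}\nu(a)\Big[u_i(a)-u_i(a_i',a_{-i})+\sum_y\big(p(y|a)-p(y|a_i',a_{-i})\big)x(a,y)\Big]\ge0.\tag{1}$$
It does so *strictly* if all these inequalities are strict. A vector of transfers enforces $\nu$ if each coordinate does so for the corresponding long-lived player.

**The rent bound.** For $K>0$, define
$$r_i(K):=\inf_{\mu,\nu,x}\ \{u_i(\nu)+\mathbf E_\nu[x]\},\tag{2}$$
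where $\mu\in\mathcal M$, $\nu\in\Delta(\Sigma)$, $x$ enforces $\nu$ for $i$, and
$$\mathbf E_\nu\Big[\mathbf 1\{\varphi(y)=s\}\,\exp\big(-\mathbf E_\nu[x\,|\,a_i,y]/K\big)\Big]\le\bar p_\mu(s)\quad\text{for every record }s.\tag{3}$$

Here $\nu$ is what is played, $\mu$ is what short-lived players expect, and $x$ is the change in player $i$'s promised payoff. Recursive mediation requires $\nu=\mu$ and $x\ge0$ at the lowest payoff. Constraint (3) is weaker. It lets the promise fall after outcomes that make the hidden play less likely, at a price of $K$ units of payoff per unit of log odds.

**The evidence bound.** A *deviation* of player $i$ is a map $d_i:A_i\to\Delta(A_i)$ from recommendations to actions. Against $\nu$, it yields payoff $u_i(d_i,\nu):=\sum_a\nu(a)u_i(d_i(a_i),a_{-i})$ and distribution
$$Q^\nu_{d_i}(a,y):=\nu(a)\,p(y|d_i(a_i),a_{-i}).$$
For a nonempty set $J$ of long-lived players, let $\mathcal D_J$ be the set of tuples $d=(d_i)_{i\in J}$ such that, at every $a\in\Sigma$, the distribution $p(\cdot|d_i(a_i),a_{-i})$ is the same for all $i\in J$. This compact set contains obedience. Write $Q^\nu_d$ for the common value of $Q^\nu_{d_i}$, and put
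$$I(\nu,\mu,d):=\mathrm{KL}(Q_d^\nu\,\|\,\nu p)-\mathrm{KL}(\bar Q_d^\nu\,\|\,\bar p_\mu).\tag{4}$$
The first term is the mediator's evidence of a deviation. The second measures how surprising the record is to short-lived players. A punishment can stay concealed while the evidence that triggers it outweighs the surprise it causes.

For weights $\omega\in\mathbf R_+^n\setminus\{0\}$ with support $J$, and for $K\ge0$, define
$$m(\omega,K):=\inf_{\nu\in\Delta(\Sigma),\ \mu\in\mathcal M^\circ}\ \max_{d\in\mathcal D_J}\Big\{\sum_{i\in J}\omega_iu_i(d_i,\nu)-K\,I(\nu,\mu,d)\Big\}.\tag{5}$$
By continuity, the maximum in (5) is also at least $m(\omega,K)$ whenever $\mu\in\mathcal M$ and $\bar p_\nu\ll\bar p_\mu$. Finally, let
$$\mathcal V:=\left\{v\in u(\mathcal M):\begin{array}{ll}v_i\ge r_i(K)&\text{for all }i\text{ and }K>0,\\ \omega\cdot v\ge m(\omega,K)&\text{for all }\omega\text{ and }K\ge0\end{array}\right\}.\tag{6}$$
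This set is compact and convex.

**Proposition 1.** *Under Assumptions 1–3, at every discount factor, every communication equilibrium payoff vector belongs to $\mathcal V$.*

For the rent bound, I evaluate player $i$'s hidden continuation payoff by its exponential certainty equivalent given the record. At a history where this quantity is nearly lowest, it can hardly fall further. This yields (3). For the evidence bound, I let each player in $J$ deviate so that the mediator's observations have the same distribution whoever deviates. The record is a function of those observations, so cumulative surprise cannot exceed cumulative evidence. Proofs are in Appendix B.

## 3. The limit payoff set

The main result is that these necessary conditions are also sufficient. Let $\mathcal S_\delta\subseteq\mathbf R^n$ be the set of SSCE payoff vectors. Limits of sets are in Hausdorff distance.

**Theorem 1.** *Under Assumptions 1–3, every compact subset of the interior of $\mathcal V$ is contained in $\mathcal S_\delta$ for all sufficiently high $\delta$. Consequently, if $\mathcal V$ has nonempty interior or $n=1$, then*
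$$\lim_{\delta\to1}\mathcal S_\delta=\mathcal V.$$

The theorem also determines behavior, and hence the average payoffs of short-lived players. An equilibrium's *outcome* is its expected normalized discounted frequency of action profiles.

**Corollary 1.** *Under Assumptions 1–3, if $\mathcal V$ has nonempty interior, the set of SSCE outcomes converges to $\{\mu\in\mathcal M:u(\mu)\in\mathcal V\}$.*

Apart from feasibility, (6) contains only lower bounds. In particular, a single long-lived player can approach his commitment payoff $\max_{\mu\in\mathcal M}u_1(\mu)$. The lower bounds simplify in several cases.

**Proposition 2.** *Under Assumptions 1–3:*

*(a) If $\mu\in\mathcal M$ and the zero transfer enforces $\mu$ for $i$, then $r_i(K)\le u_i(\mu)$. Moreover, $m(\omega,K)\le\min_{\mu\in\mathcal M}\max_{d\in\mathcal D_J}\sum_{i\in J}\omega_iu_i(d_i,\mu)$.*

*(b) If $\varphi$ is constant, or there are no short-lived players, then $\mathcal V=\{v\in u(\mathcal M):\omega\cdot v\ge m(\omega,0)\text{ for all }\omega\}$.*

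*(c) If $n=1$ and the signal reveals the short-lived players' actions, then $\mathcal V=\{v\in u(\mathcal M):v\ge\sup_{K>0}r_1(K)\}$.*

With two effort levels, the normal form of Vong's game satisfies the assumptions. Part (a), applied to no trade, shows that the lower bounds exclude nothing there, and Corollary 1 recovers his limit set. With more effort levels his binary output violates Assumption 3, so his theorem is not entirely a special case of mine.

I now sketch the proof of Theorem 1. Fix an interior point $v$ and a direction $\lambda$. It suffices to find a finite block with value $v$ whose terminal transfers $\tau$ satisfy $\lambda\cdot\tau<0$ after every history. Continuation payoffs can then replace the transfers.

The block consists of many *episodes*. Let $z$ be the log odds that short-lived players assign to the real mode. For each price $K$, I construct an episode with value $v$ whose transfers $X$ satisfy
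$$\lambda\cdot X+K\,\Delta z<0\tag{7}$$
after every history. When $\lambda$ rewards one player, I obtain it by maximizing his payoff less $K$ times the surprise in the record. When $\lambda$ punishes one player, I start from the rent program. When $\lambda$ involves several players, I start from transfers whose weighted sum none of them can predict. In each case there may be a residual that the affected players cannot see. If it becomes too large, a second phase punishes whoever might have caused it. The evidence bound makes this phase affordable.

Most of these episodes prescribe play that short-lived players would refuse if they knew of it. I therefore choose the price $K=\Psi'(z)$, where $\Psi$ is a nonnegative convex function with small curvature. Unless the real mode is very unlikely, the slope equals a high price at which the real mode can simply play an element of $\mathcal M$. Lower prices are used only when the real mode is so unlikely that a small adjustment in the cover mode conceals it. Summing (7) bounds total weighted transfers by the initial value of $\Psi$ less a fixed amount per episode. This is negative in a long block. The cover mode is expensive to enforce, but it is rarely selected.

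## 4. The cost of a public record

A long-lived seller chooses whether to work. Simultaneously, a short-lived buyer orders a basic or a custom service. Expected payoffs, with the seller's listed first, are as follows.

| | Basic | Custom |
|---|---|---|
| Shirk | $2,\ 0$ | $1,\ -2$ |
| Work | $1,\ 0$ | $0,\ 1$ |

Output is good with probability $3/4$ after work and $1/2$ after shirking. The signal consists of the order and the output. Assumptions 1–3 hold. A buyer orders the custom service only if she expects work with probability at least $2/3$. The seller's minmax payoff is $1$, even when buyers are confined to best replies. The efficiency frontier joins $(2,0)$ to $(0,1)$, and all of it is generated by $\mathcal M$.

Let $\zeta^*\approx0.0829$ be the unique solution in $(0,1/2)$ of
$$\frac{9(1-\zeta^2)}8=\left(\frac{9(1-\zeta)}{2(1+\zeta)}\right)^{\zeta}.\tag{8}$$

**Proposition 3.** *In this game:*

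*(a) If buyers observe past signals, the seller's limit SSCE payoff set is $[1+2\zeta^*,2]$, and the average buyer's highest payoff converges to $1/2-\zeta^*$. The number $\zeta^*$ is transcendental.*

*(b) If buyers observe no record, the seller's limit set is $[1,2]$, and the average buyer's highest payoff converges to $1/2$.*

*(c) Under recursive mediation, in which the continuation after every mediator history is itself a communication equilibrium, the only payoff vector is $(2,0)$ at every discount factor.*

Nonrecursive mediation is therefore needed for buyers to gain anything. But with a public record it cannot attain every efficient and individually rational payoff vector. In Vong's game, censorship adds nothing in the limit. Here it helps the buyers themselves, because it permits harsher punishment of the seller.

Part (a) also explains why (6) is not algebraic. By the Tarski–Seidenberg theorem, a bounded interval defined by finitely many polynomial conditions with rational coefficients and real quantifiers has algebraic endpoints. The formulas of Fudenberg and Levine (1994) and Tomala (2009) are of this kind. No such formula gives the interval in part (a).

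## 5. Concluding remarks

Under the maintained assumptions, short-lived players constrain a mediator in two ways. Their obedience determines the feasible set, and their learning limits punishments. Theorem 1 measures both constraints exactly.

The theorem does not cover signals whose support long-lived players can move, undetectable deviations, or degenerate best replies. With several long-lived players and a set $\mathcal V$ that has empty interior, I establish only the outer bound.

## Appendix A. Preliminaries: obedience and transfers

**Lemma 1.** *Every communication equilibrium induces the same distribution of actions and signals as (a) a communication equilibrium in which messages are action recommendations and players obey them, and (b) an SSCE.*

*Proof.* Part (a) is the revelation principle (Forges, 1986; Myerson, 1986). The mediator simulates the original messages and strategies, supposing that past recommendations were obeyed, and sends each player only the resulting action. Any deviation from obedience could have been imitated in the original game.

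Part (b) adapts a standard argument for unobservable deviations (see Sekiguchi, 1997). Modify the device in (a) as follows. Once a signal is impossible under the recommended profile, the device sends everyone an alarm in all later periods and draws recommendations independently from a correlated equilibrium of the stage game. By Assumption 1, long-lived players cannot cause an alarm. Short-lived players do not care about it. Obedience thus remains a Nash equilibrium.

Also by Assumption 1, every information set without an alarm has positive probability given the player's own past actions and obedience by the others. Let each player obey after an alarm and whenever he has never disobeyed. Elsewhere, let him follow an optimal policy in the discounted decision problem against obedient opponents. Take uniform vanishing trembles, along a subsequence on which all beliefs converge. Without an alarm, the limit belief is that no opponent has disobeyed, so the prescribed behavior is optimal. After an alarm, obedience is optimal regardless of the past. ∎

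**Lemma 2.** *Let $\nu$ have support $\Sigma$, and let $\lambda\in\mathbf R^n\setminus\{0\}$ have support $J$.*

*(a) Some $x:\Omega\to\mathbf R^n$ strictly enforces $\nu$ and satisfies $\mathbf E_\nu[\lambda\cdot x\,|\,y]=0$.*

*(b) If $|J|\ge2$, it can be chosen so that $\mathbf E_\nu[\lambda\cdot x\,|\,a_i,y]=0$ for every $i\in J$.*

*Proof.* Let $\mathcal F$ be the space of functions on $\Omega$ of the form $f(y)$ in case (a), and of the form $\sum_{j\in J}f_j(a_j,y)$ in case (b). It suffices to find $x$ such that $\mathbf E_\nu[f\,\lambda\cdot x]=0$ for all $f\in\mathcal F$ and the transfer term in every inequality (1) is positive. A large multiple of $x$ then works.

Suppose there is none. Gordan's theorem says that if finitely many linear functionals on a finite-dimensional space cannot all be positive at one point, a nontrivial nonnegative combination of them vanishes. Hence there are $\gamma_i(a_i,a_i')\ge0$, not all zero, and $f\in\mathcal F$ such that, for all $i$ and $(a,y)\in\Omega$,
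$$\sum_{a_i'\neq a_i}\gamma_i(a_i,a_i')\left(\frac{p(y|a_i',a_{-i})}{p(y|a)}-1\right)=\lambda_if(a,y).\tag{9}$$

For a positive function $g$ on $A_i$, put $c_g(a_i):=\sum_{a_i'\ne a_i}\gamma_i(a_i,a_i')\big(g(a_i')/g(a_i)-1\big)$. For two such functions, $c_g\le c_{g'}$ at a maximizer of $g/g'$, and $c_g\ge c_{g'}$ at a minimizer. Thus, if $c_g-c_{g'}$ is constant, it is zero.

By Assumptions 1 and 2, changing long-lived players' actions keeps $(a,y)$ in $\Omega$. In case (b), fix $j\in J$ and choose $i\in J\setminus\{j\}$. Take $g=p(y|\cdot,a_{-i})$ and $g'=p(y|\cdot,a'_{-i})$, where $a_{-i}$ and $a'_{-i}$ differ only in coordinate $j$. By (9), $c_g-c_{g'}$ is the constant $\lambda_i[f_j(a_j,y)-f_j(a_j',y)]$, which is therefore zero. So in both cases $f$ depends only on $y$.

Now take $i\in J$, $g=p(y|\cdot,a_{-i})$, and $g'=1$. The same observation gives $f=0$. A nonzero row of $\gamma$ in (9) then contradicts Assumption 3. ∎

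## Appendix B. Proofs

### B.1. Proof of Proposition 1

Take an obedient equilibrium as in Lemma 1(a), with payoff $v$ and distribution $P$ over mediator histories. Given any on-path history of records $s^t$, the distribution $\mu_t$ of the recommended profile lies in $\mathcal M$. By convexity, the outcome lies in $\mathcal M$ and $v\in u(\mathcal M)$.

**Step 1: The rent bound.** Fix $i$ and $K>0$, and put $\theta:=\delta/((1-\delta)K)$. Let $W(h)$ be player $i$'s continuation payoff at an on-path private history $h$, before his current recommendation. Let $W^+(h,a,y)$ be his expected continuation payoff from the next period, given also the current profile and signal. Define
$$\hat x(h,a,y):=\frac\delta{1-\delta}\big(W^+(h,a,y)-W(h)\big).$$
Promise keeping gives $W(h)=\mathbf E[u_i+\hat x\,|\,h]$. Given $(h,a)$, the signal is independent of the mediator's past, whether or not $i$ obeys. Since deviating once and then obeying is unprofitable, $\hat x(h,\cdot)$ enforces $P(a|h)$ for $i$.

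Put
$$C(s^t):=-\theta^{-1}\log\mathbf E[e^{-\theta W(h)}\,|\,s^t],$$
and let $\underline C$ be its infimum over all dates and on-path records. This infimum is finite, and $\underline C\le v_i$ because $C=v_i$ at date $0$.

Fix $s^t$ and write $C=C(s^t)$. Reweight the conditional distribution of $(h,a,y)$ by the density $e^{-\theta(W(h)-C)}$, and denote the new expectation by $\tilde{\mathbf E}$. Let $\nu$ be the new distribution of $a$, and set $x(a,y):=\tilde{\mathbf E}[\hat x\,|\,a,y]$. The density depends only on $h$, so averaging (1) over $h$ shows that $x$ enforces $\nu$ for $i$. Moreover,
$$u_i(\nu)+\mathbf E_\nu[x]=\tilde{\mathbf E}[W]\le C,$$
because $\tilde{\mathbf E}[-\theta(W-C)]$ is a relative entropy.

Player $i$'s continuation payoff in the next period is $W(h)+\frac{1-\delta}\delta\mathbf E[\hat x\,|\,h,a_i,y]$. For every record $s$ of positive conditional probability, Jensen's inequality therefore gives
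$$\begin{aligned}\bar p_{\mu_t}(s)\,e^{\theta(C-C(s^t,s))}&=\tilde{\mathbf E}\big[\mathbf 1\{\varphi(y)=s\}\,e^{-\mathbf E[\hat x|h,a_i,y]/K}\big]\\&\ge\mathbf E_\nu\big[\mathbf 1\{\varphi(y)=s\}\,e^{-\mathbf E_\nu[x|a_i,y]/K}\big].\end{aligned}$$
Other records have probability zero under $\nu$. Since $C(s^t,s)\ge\underline C$, the triple $(\mu_t,\nu,x+K\theta(C-\underline C))$ is feasible in (2). Thus $r_i(K)\le C+K\theta(C-\underline C)$. Choosing $s^t$ so that $C\to\underline C$ yields $r_i(K)\le v_i$.

**Step 2: The evidence bound.** Fix $\omega$ with support $J$, and $K\ge0$. Define a distribution $Q$ over mediator histories recursively. Recommendations follow the equilibrium device. Given $s^t$, let $\nu_t$ be their conditional distribution under $Q$, and let $d_t\in\mathcal D_J$ attain the maximum in (5) at $(\nu_t,\mu_t)$. Given recommendation $a$, draw the signal from $p(\cdot|d_{t,i}(a_i),a_{-i})$, which is the same for all $i\in J$. By Assumption 1, $Q\ll P$ on finite histories, so $\nu_t\ll\mu_t$.

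Each $i\in J$ knows $s^t$ and can generate $Q$ unilaterally by using $d_{t,i}$. None of these deviations is profitable. Writing $I_t:=\mathbf E_Q[I(\nu_t,\mu_t,d_t)]$, it follows that
$$\omega\cdot v\ \ge\ m(\omega,K)+K(1-\delta)\sum_t\delta^tI_t.$$
By the chain rule, $\sum_{t\le T}I_t$ is the relative entropy of $Q$ with respect to $P$ on mediator histories through period $T$, minus their relative entropy on records through period $T$. Records are functions of mediator histories, so this difference is nonnegative. It is also $O(T)$, by Assumption 1. Therefore
$$\sum_t\delta^tI_t=(1-\delta)\sum_T\delta^T\sum_{t\le T}I_t\ge0.\qquad∎$$

### B.2. Proof of Theorem 1

Until Step 5, fix $v\in\operatorname{int}\mathcal V$ and a Euclidean unit vector $\lambda$ with support $J$. All inequalities in (6) are strict at $v$, and there is $\mu^*\in\mathcal M^\circ$ with $\lambda\cdot u(\mu^*)>\lambda\cdot v$. Write $e_i$ for the $i$th coordinate vector.

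#### Step 1: The first phase

**Lemma 3.** *For every $K\ge0$, there are $\nu$ with support $\Sigma$, $\mu\in\mathcal M^\circ$, a vector $x$ that strictly enforces $\nu$, and functions $\ell,\xi:\Omega\to\mathbf R$ such that:*

1. *$\mathbf E_\nu[\mathbf 1\{\varphi(y)=s\}e^{-\ell}]\le\bar p_\mu(s)$ for every $s$;*
2. *$\lambda\cdot x+K\ell\le\xi$, and $\mathbf E_\nu[\xi\,|\,a_i,y]=0$ for every $i\in J$;*
3. *$\lambda\cdot(u(\nu)+\mathbf E_\nu[x])>\lambda\cdot v$.*

*Proof.* If $|J|\ge2$, take $\nu=\mu=\mu^*$, $x$ from Lemma 2(b), $\ell=0$, and $\xi=\lambda\cdot x$.

Suppose $\lambda=\pm e_i$. I first find $\nu^0\in\Delta(\Sigma)$, $\mu^0\in\mathcal M$, a scalar transfer $x^0$ enforcing $\nu^0$ for $i$, and a function $\ell^0$ of $(a_i,y)$ that satisfy property 1 and
$$\lambda_i\mathbf E_{\nu^0}[x^0|a_i,y]+K\ell^0\le0,\qquad\lambda_i\big(u_i(\nu^0)+\mathbf E_{\nu^0}[x^0]-v_i\big)>0.\tag{10}$$

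*Case $\lambda=-e_i$, $K>0$.* Take a feasible triple in (2) with value below $v_i$, and set $\ell^0=\mathbf E_{\nu^0}[x^0|a_i,y]/K$.

*Case $\lambda=e_i$, $K>0$.* Set $\mu^0=\mu^*$, and let $\nu^0$ maximize $u_i(\nu)-K\,\mathrm{KL}(\bar p_\nu\|\bar p_{\mu^*})$ over $\Delta(\Sigma)$. Because $q\log q$ has slope $-\infty$ at zero, $\bar p_{\nu^0}$ and $\bar p_{\mu^*}$ have the same support. Set
$$\ell^0=\log\frac{\bar p_{\nu^0}(\varphi(y))}{\bar p_{\mu^*}(\varphi(y))},\qquad x^0=-K\ell^0.$$
The first-order conditions say that $\nu^0$ is concentrated on maximizers of $u_i(a)+\sum_yp(y|a)x^0(y)$ over $\Sigma$. By Assumption 2, $x^0$ therefore enforces $\nu^0$. Property 1 holds with equality. Finally, $u_i(\nu^0)+\mathbf E_{\nu^0}[x^0]$ is the maximized value, which is at least $u_i(\mu^*)>v_i$.

*Case $K=0$.* Take $\mu^0=\mu^*$, $x^0=0$, and $\ell^0$ a large constant. If $\lambda=e_i$, let $\nu^0$ be a point mass on a maximizer of $u_i$ over $\Sigma$. If $\lambda=-e_i$, take a distribution attaining $m(e_i,0)$ and replace $i$'s action by a fixed best reply to the others' marginal distribution. The resulting $\nu^0$ gives him at most $m(e_i,0)<v_i$.

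It remains to obtain strictness and full support. Let $\nu^1=\mu^1=\mu^*$ and $\ell^1=0$. Let $x^1$ strictly enforce $\mu^*$ for $i$, with a constant added so that $\lambda_ix^1\le0$. Draw $c\in\{0,1\}$, with a small positive probability of $c=1$, and then draw $(a,y)$ from $\nu^cp$. Define
$$\nu=\mathbf E[\nu^c],\quad\mu=\mathbf E[\mu^c],\quad x_i=\mathbf E[x^c\,|\,a,y],\quad\ell=\mathbf E[\ell^c\,|\,a_i,y].$$
The left side of (1) is the average of its values for $c=0$ and $c=1$, so enforcement is strict. Jensen's inequality gives property 1. Iterated expectations preserve the first inequality in (10), which gives property 2 with $\xi=\lambda_i(x_i-\mathbf E_\nu[x_i|a_i,y])$. Property 3 holds when $c=1$ is sufficiently unlikely. The other players have zero weight, and Lemma 2 supplies their transfers. ∎

#### Step 2: The second phase

**Lemma 4.** *For every $K\ge0$, there are $\nu'$ with support $\Sigma$, $\mu'\in\mathcal M^\circ$, and $\varepsilon'>0$ with the following property. Suppose recommendations are drawn independently from $\nu'$ for $L'$ periods. For all large $L'$, there are functions $Z:\Omega^{L'}\to\mathbf R^J$ and $\ell':\Omega^{L'}\to\mathbf R$, bounded by a constant times $L'$, such that:*

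1. *for every sequence of records $(s_t)$, the sum of $(\nu'p)^{\otimes L'}(h)\,e^{-\ell'(h)}$ over histories $h$ with these records is at most $\prod_t\bar p_{\mu'}(s_t)$;*
2. *$\sum_{i\in J}\lambda_iZ_i+K\ell'\le-\varepsilon'L'$;*
3. *for every $i\in J$ and every strategy of $i$ against obedient opponents, $\mathbf E[\sum_t(u_{i,t}-v_i)+Z_i]\le0$.*

*Proof.* Suppose some $\lambda_j>0$. Take $\nu'=\mu'=\mu^*$, $\ell'=0$, and $Z_i=-c_iL'$, where $c_i\ge\max_au_i(a)-v_i$ for all $i\in J$ and $c_j$ is large enough for property 2.

Otherwise put $\omega=-\lambda\ge0$. Choose $(\nu',\mu')$ at which the maximum in (5) is below $\omega\cdot v$. By continuity, $\nu'$ can be given support $\Sigma$. For $Q\in\Delta(\Omega)$ and a constant $\Lambda$, define the continuous functions
$$\psi(Q):=\mathrm{KL}(\bar Q\|\bar p_{\mu'})-\mathrm{KL}(Q\|\nu'p),$$
$$g_i(Q):=\max_{d_i}\big\{u_i(d_i,\nu')-v_i-\Lambda\|Q-Q^{\nu'}_{d_i}\|_1\big\}.$$

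For large $\Lambda$, the function $\sum_{i\in J}\omega_ig_i+K\psi$ is negative everywhere. If not, let $\Lambda\to\infty$ and take a convergent subsequence of violating distributions $Q$ and maximizers $d_i$. All terms other than the penalties are bounded, so in the limit $Q=Q^{\nu'}_{d_i}$ for every $i\in J$. Since $\nu'$ has support $\Sigma$, the limit $d$ belongs to $\mathcal D_J$, and $\psi(Q)=-I(\nu',\mu',d)$. Dropping the penalties then contradicts the choice of $(\nu',\mu')$.

Fix such a $\Lambda$. By compactness, there is $\varepsilon'>0$ with $\sum_{i\in J}\omega_i(g_i+\varepsilon')+K\psi\le-2\varepsilon'$. Let $Q_h$ be the empirical distribution of $h$, and set
$$Z_i(h):=-L'\big(g_i(Q_h)+\varepsilon'\big),\qquad\ell'(h):=L'\psi(Q_h)+|\Omega|\log(L'+1).$$
Property 2 holds for large $L'$.

For property 1, expanding the relative entropies gives
$$\frac{(\nu'p)^{\otimes L'}(h)\,e^{-L'\psi(Q_h)}}{\prod_t\bar p_{\mu'}(s_t)}=\prod_tQ_h(a_t,y_t\,|\,s_t).$$
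Among histories with given records and a given empirical distribution, the right side sums to at most one. There are at most $(L'+1)^{|\Omega|}$ empirical distributions.

For property 3, it suffices to consider pure strategies. In each period, such a strategy applies a deviation determined by the past. Let $\bar d_i$ be the average of these deviations over the phase. The expected sum of stage payoffs is $L'\,\mathbf E[u_i(\bar d_i,\nu')]$. The difference $Q_h-Q^{\nu'}_{\bar d_i}$ is an average of bounded martingale differences, and its expected $1$-norm is at most $\sqrt{|\Omega|/L'}$. Using $\bar d_i$ in the definition of $g_i$, the expectation in property 3 is at most $L'(\Lambda\sqrt{|\Omega|/L'}-\varepsilon')$. This is negative for large $L'$. ∎

#### Step 3: Episodes

A *phase* has a fixed length and a pair $(\nu,\mu)$, where $\nu$ has support $\Sigma$ and $\mu\in\mathcal M^\circ$. In each of its periods, recommendations are drawn afresh from $\nu$.

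An *episode* has one or two phases. In a two-phase episode, the mediator may publicly raise a flag after the first phase, with a probability that depends on its history. The second phase is played only if the flag is raised. Both flag values must have positive probability after every possible sequence of records.

Let $H$ be the finite set of complete mediator histories of the episode that have positive probability under obedience, and let $P$ be their distribution. By Assumption 1, deviations by long-lived players produce no other histories. Let $\mathbf s(h)$ consist of the records and the flag. The *reference probability* $G(\mathbf s)$ is the product of $\bar p_\mu(s_t)$ over the periods played, using each phase's $\mu$, times $1/2$ if the episode has a flag.

In a finite protocol, call obedience *strict* if, at every on-path private history including the current recommendation, obeying to the end is strictly better than every pure continuation strategy that disobeys now.

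An episode with transfers $X:H\to\mathbf R^n$ and score $\mathcal L:H\to\mathbf R$ is *good at $K$* if:

- **(E1)** obedience is strict for each long-lived $i$ with objective $\sum_t(u_{i,t}-v_i)+X_i$;
- **(E2)** $\mathbf E[\sum_t(u_t-v)+X]=0$;
- **(E3)** $N(\mathbf s):=\sum_{h:\,\mathbf s(h)=\mathbf s}P(h)e^{-\mathcal L(h)}\le G(\mathbf s)$ for every $\mathbf s$;
- **(E4)** $\lambda\cdot X+K\mathcal L<0$ on $H$.

**Lemma 5.** *For every $K\ge0$, some episode is good at $K$. For some $\bar K>0$, a one-period episode with $\nu=\mu$ is good at $\bar K$.*

I call the latter episode *transparent*.

*Proof.* It suffices to establish (E1), (E3), and
$$\lambda\cdot X+K\mathcal L\le0,\qquad\lambda\cdot\mathbf E\Big[\sum_t(u_t-v)+X\Big]>0.\tag{11}$$
Subtracting the vector $\mathbf E[\sum_t(u_t-v)+X]$ from $X$ then gives (E2) and (E4).

*The transparent episode.* Take $\nu=\mu=\mu^*$ and $x$ from Lemma 2(a). With $2\kappa:=\lambda\cdot(u(\mu^*)-v)$, set $X=x-\kappa\lambda$ and $\mathcal L=-\lambda\cdot X/\bar K$. Then (E1) and (11) hold. Also $\mathbf E[e^{-\mathcal L}|y]=1-\kappa/\bar K+O(\bar K^{-2})$, which gives (E3) for large $\bar K$.

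*Construction for a given $K$.* Take the objects in Lemmas 3 and 4, and now put $3\kappa:=\lambda\cdot(u(\nu)+\mathbf E_\nu[x]-v)$. Let $x'$ strictly enforce $\nu'$, with constants chosen so that $\mathbf E_{\nu'}[u-v+x']=0$. The first phase uses $(\nu,\mu)$ for $L$ periods, where $L$ is large. The second uses $(\nu',\mu')$ for $L'=\lceil L(1+\max|\xi|)/\varepsilon'\rceil$ periods. Write $\sum_1$ and $\sum_2$ for sums over the two phases, and let
$$\Phi:=\Big\{\textstyle\sum_1\xi>\kappa L\Big\}.$$
The flag is raised with probability one on $\Phi$ and with probability $L^{-2}$ otherwise. Players are not told whether $\Phi$ occurred.

Set $X:=\sum_1x-2\kappa L\lambda+X'$, where $X'$ is defined as follows.

- If the flag is not raised, $X'=0$.
- If it is raised outside $\Phi$, $X'=\sum_2x'-C'L'\lambda$. The constant $C'>0$ is independent of $L$ and large enough that $\lambda\cdot X'+K\ell'\le0$.
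- On $\Phi$, $X_i'=Z_i$ for $i\in J$, and $X_i'=\sum_2x_i'$ for $i\notin J$.

The score is $\mathcal L:=\sum_1\ell+\log2$, plus $\ell'$ if the flag is raised.

For $i\in J$, condition on all of $i$'s first-phase recommendations and on all first-phase signals. Under obedience, the terms $\xi$ are then independent, bounded, and of mean zero. Hoeffding's inequality gives a constant $c>0$ such that
$$P\big(\Phi\,\big|\,(a_{i,t},y_t)_{t=1}^L\big)\le e^{-cL}.\tag{12}$$
In particular, both flag values remain possible after every sequence of records.

*Budget and value.* Property 1 of Lemmas 3 and 4 gives (E3), since the probability of either flag value is at most one. Outside $\Phi$,
$$\lambda\cdot X+K\mathcal L\le\kappa L-2\kappa L+K\log2.$$
On $\Phi$,
$$\lambda\cdot X+K\mathcal L\le L\max|\xi|-2\kappa L+K\log2-\varepsilon'L'.$$
Both bounds are negative for large $L$. The second phase has probability at most $L^{-2}+e^{-cL}$, and its payoffs and transfers are $O(L)$. The weighted expectation in (11) is therefore $\kappa L+o(1)>0$.

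*Incentives.* By strict enforcement, a disobedience lowers the current expected value of $u_i+x_i$ in the first phase, or of $u_i+x_i'$ in the second, by at least some $g>0$ independent of $L$. It cannot raise the maximal expected value of later such terms, because recommendations are drawn afresh.

For $i\notin J$, the second phase is worth zero under obedience and at most zero otherwise, however it is reached. Obedience is thus strict.

For $i\in J$, first consider a history in the first phase. Under any continuation strategy, the second phase and $X_i'$ together contribute at most $L^{-2}C'L'=o(1)$ in expectation. This uses property 3 of Lemma 4 on $\Phi$. Under obedience they contribute at least $-L^{-2}C'L'-O(L)e^{-cL}=-o(1)$, by (12). Disobeying therefore loses at least $g-o(1)$.

Next consider an on-path history in the second phase. By (12), player $i$ assigns probability at most $L^2e^{-cL}$ to $\Phi$. His second-phase observations do not change this belief, because their distribution does not depend on why the flag was raised. Disobeying loses at least $g$ outside $\Phi$ and gains at most $O(L)$ on $\Phi$. All these bounds are uniform over histories, so (E1) holds for large $L$. ∎

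#### Step 4: Concealing the episodes

**Lemma 6.** *There is a protocol of bounded length, with terminal transfers $\tau\in\mathbf R^n$ determined by the mediator's history, such that:*

1. *every short-lived player is willing to obey;*
2. *obedience is strict for each long-lived $i$ with objective $\sum_t(u_{i,t}-v_i)+\tau_i$;*
3. *$\mathbf E[\sum_t(u_t-v)+\tau]=0$;*
4. *$\lambda\cdot\tau<0$ after every on-path mediator history.*

I call this protocol a *block*.

*Proof.* Condition (E4) is open in $K$, and the other conditions do not involve $K$. By compactness, there are a finite family of episodes, a number $\varepsilon>0$, and a selection of one episode for each $K\in[0,\bar K]$ that satisfies (E1)–(E3) and
$$\lambda\cdot X+K\mathcal L\le-3\varepsilon.\tag{13}$$
At $\bar K$, select the transparent episode. For constants $z^*,\chi>0$ chosen below, let
$$\Psi(z):=\int_{-\infty}^z\min\big\{\bar K,\ \max\{0,\ \bar K+\chi(z'+z^*)\}\big\}\,dz'.$$
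Thus $\Psi\ge0$, its derivative is $\chi$-Lipschitz, and $\Psi'(z)=\bar K$ for $z\ge-z^*$.

*The two modes.* At the outset, the mediator selects the real mode with log odds $z_0$ and the cover mode otherwise. It tells the mode only to the long-lived players. The block has $R$ episodes. *Public information* consists of the records, the flags, and the announcements described below. The mediator includes past flags and announcements in its messages. Before each episode, let $z$ be the log odds of the real mode given public information, computed under obedience. The mediator uses the episode selected for $K=\Psi'(z)$.

In the real mode, it runs that episode and then announces its history $h$.

In the cover mode, it follows the same calendar but draws recommendations from
$$\tilde\mu:=\mu+o\,(\mu-\nu),\tag{14}$$
where $(\nu,\mu)$ belongs to the current phase and $o$ is the current odds of the real mode. It draws any flag by a fair coin. After an episode with public part $\mathbf s$, it announces a fictitious history $h$ with $\mathbf s(h)=\mathbf s$, drawn with probability $P(h)e^{-\mathcal L(h)}/N(\mathbf s)$.

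*Choice of $z^*$.* In the transparent episode, $\tilde\mu=\mu$. Any other episode begins with odds below $e^{-z^*}$. As long as $\tilde\mu\ge\mu/2$, each record or flag multiplies the odds by a bounded factor. Episodes have bounded length, so a large $z^*$ keeps $\tilde\mu$ uniformly close to $\mu$ throughout.

For each $\mu$ in the finite family, fix $x^\mu$ that strictly enforces it. Choose $z^*$ so that $\tilde\mu$ always has support $\Sigma$, is strictly enforced by $x^\mu$, and gives each $\mathbf s$ a cover-mode probability $\tilde G(\mathbf s)$ with
$$\big|\log(\tilde G(\mathbf s)/G(\mathbf s))\big|\le\varepsilon/\bar K.\tag{15}$$

*Short-lived players.* Given public information, the recommended profile has distribution $(o\nu+\tilde\mu)/(1+o)=\mu\in\mathcal M$. This proves property 1.

*The real-mode budget.* By Bayes' rule, an episode that ends with announcement $h$ changes the log odds by
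$$\Delta z=\mathcal L(h)+\log\frac{N(\mathbf s(h))}{\tilde G(\mathbf s(h))}\le\mathcal L(h)+\frac\varepsilon{\bar K},$$
where the inequality uses (E3) and (15). The same formula shows that $|\Delta z|\le C$, for a constant $C$ that depends only on the finite family, $\varepsilon$, and $\bar K$. Choose $\chi$ so that $\chi C^2/2\le\varepsilon$. Then, by (13),
$$\Psi(z+\Delta z)-\Psi(z)\le K\Delta z+\varepsilon\le K\mathcal L+2\varepsilon\le-\lambda\cdot X-\varepsilon.$$
Let the provisional transfer $\tau^0$ in the real mode be the sum of the episode transfers. Summing and using $\Psi\ge0$ gives
$$\lambda\cdot\tau^0\le\Psi(z_0)-\varepsilon R.\tag{16}$$

*The cover-mode budget.* In each cover period, assign the transfer $x^\mu(a,y)-\mathbf E_{\tilde\mu}[u-v+x^\mu]$. These transfers are bounded independently of $z_0$ and $R$. Let $\tau^0$ be their sum minus $C''R\lambda$. For a large constant $C''$, independent of $z_0$ and $R$, inequality (16) holds in this mode too.

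*Completion.* Choose $z_0$ so that the probability $\rho$ of the cover mode satisfies $\rho C''\le\varepsilon/2$. Then choose $R>2\Psi(z_0)/\varepsilon$, and set $\tau:=\tau^0+\rho C''R\lambda$. Property 4 follows from (16). The expectation of $\sum_t(u_t-v)+\tau^0$ is zero in the real mode, by (E2), and $-C''R\lambda$ in the cover mode. This gives property 3.

Finally, each real episode and each cover period is worth zero to every long-lived player under obedience, and at most zero under any strategy, whatever happened before. A player therefore gains nothing by influencing which episode or distribution comes next. Strict incentives within each real episode and each cover period give property 2. ∎

#### Step 5: Replacing transfers by continuation payoffs

This step is the local self-generation argument of Fudenberg, Levine, and Maskin (1994), applied to blocks as in Hörner, Sugaya, Takahashi, and Vieille (2011).

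Let $\mathcal W\subset\operatorname{int}\mathcal V$ be a closed ball with center $w_0$. For $v\in\mathcal W$, take the block in Lemma 6, with $\lambda$ the outward normal if $v$ is on the boundary and with any $\lambda$ otherwise. Let $T$ be its realized length. For $(w,\delta)$ near $(v,1)$, add a constant vector to $\tau$ so that the result, $\tau^{w,\delta}$, satisfies
$$\mathbf E\Big[\sum_{t<T}\delta^t(u_t-w)+\tau^{w,\delta}\Big]=0.$$
The constant vanishes as $(w,\delta)\to(v,1)$. At the end of the block, promise
$$w':=w+(1-\delta)\delta^{-T}\tau^{w,\delta}.$$
Then
$$(1-\delta)\sum_{t<T}\delta^tu_t+\delta^Tw'=w+(1-\delta)\Big[\sum_{t<T}\delta^t(u_t-w)+\tau^{w,\delta}\Big].$$
Obedience thus delivers $w$. It remains optimal near $(v,1)$, because property 2 of Lemma 6 consists of finitely many strict inequalities.

Moreover, $w'\in\mathcal W$ whenever $w\in\mathcal W$ and $(w,\delta)$ is close enough to $(v,1)$. This is immediate for interior $v$. For boundary $v$,
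$$\|w'-w_0\|^2-\|w-w_0\|^2=2(1-\delta)\delta^{-T}(w-w_0)\cdot\tau^{w,\delta}+O((1-\delta)^2),$$
and the inner product is negative and bounded away from zero by property 4.

Finitely many such neighborhoods cover $\mathcal W$. For all sufficiently high $\delta$, every $w\in\mathcal W$ is therefore delivered by a block whose terminal promises lie in $\mathcal W$. Concatenate these blocks, announcing the current promise at the start of each. After a signal that is impossible under the recommendations, define the device arbitrarily; long-lived players cannot cause such a signal.

Promises are bounded and payoffs are discounted. Iterating over blocks shows that obedience yields $w$ and that no strategy gives a long-lived player more. Short-lived players obey by Lemma 6. This is a communication equilibrium, so $\mathcal W\subseteq\mathcal S_\delta$ by Lemma 1.

A compact subset of $\operatorname{int}\mathcal V$ is covered by finitely many such balls. If the compact convex set $\mathcal V$ has nonempty interior, it is the closure of that interior, and convergence follows with Proposition 1. If $n=1$ and the interior is empty, $\mathcal V$ is a single point. Repeating a stage equilibrium attains it. ∎

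### B.3. Proof of Corollary 1

The proof of Proposition 1 shows that all outcomes lie in the stated set. Distributions $\mu\in\mathcal M^\circ$ with $v:=u(\mu)\in\operatorname{int}\mathcal V$ are dense in that set, so by compactness it suffices to approach each of them. I use the martingale argument from Vong (2025, proof of Proposition 1).

Let $x$ strictly enforce $\mu$, with $\mathbf E_\mu[x]=0$. Choose $\eta>0$ so that the closed ball of radius $2\eta$ around $v$ lies in $\operatorname{int}\mathcal V$. Starting from promise $w_0=v$, recommend $\mu$ and update the promise by
$$w_{t+1}=v+\delta^{-1}\big(w_t-v+(1-\delta)x(a_t,y_t)\big).$$
At the first date $\sigma$ with $\|w_\sigma-v\|>\eta$, publicly begin an equilibrium with payoff $w_\sigma$. For high $\delta$, one exists by Theorem 1.

Since $(1-\delta)u_t+\delta w_{t+1}=w_t+(1-\delta)(u_t-v+x)$, promises are kept and obedience is optimal. The stopped process $\delta^t(w_t-v)$ is a martingale with increments $(1-\delta)\delta^tx$. Hence
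$$\eta^2\,\mathbf E[\delta^{2\sigma}]\le(1-\delta)^2\sum_t\delta^{2t}\max\|x\|^2\to0.$$
The outcome puts weight $1-\mathbf E[\delta^\sigma]\to1$ on $\mu$. Lemma 1 gives an SSCE with this outcome. ∎

### B.4. Proof of Proposition 2

(a) For the first claim, take $\nu=\mu$ and $x=0$ in (2). For the second, take $\nu=\mu\in\mathcal M^\circ$ in (5). Then $I\ge0$, because passing to the record cannot increase relative entropy. Density of $\mathcal M^\circ$ completes the argument.

(b) If $\varphi$ is constant, $I\ge0$ always, so $m(\omega,K)\le m(\omega,0)$. Without short-lived players, $\mathcal M=\Delta(A)$ and (a) gives the same inequality. As in Lemma 3, there is $\nu\in\Delta(\Sigma)$ that the zero transfer enforces for $i$, with $u_i(\nu)\le m(e_i,0)$. In both cases some $\mu\in\mathcal M$ has $\bar p_\mu=\bar p_\nu$. Thus $r_i(K)\le m(e_i,0)$.

(c) Here $(a_1,y)$ determines $a$, so the conditional expectation in (3) equals $x$. Take a feasible triple in (2), a deviation $d$, and $Q=Q^\nu_d$. By (3), the measure
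$$\nu(a)\,p(y|a)\,e^{-x(a,y)/K}\,\frac{\bar Q(\varphi(y))}{\bar p_\mu(\varphi(y))}$$
on the support of $\nu p$ has mass at most one. The relative entropy of $Q$ with respect to it is therefore nonnegative. That is, $I(\nu,\mu,d)+\mathbf E_Q[x]/K\ge0$. Together with enforcement, this gives
$$u_1(d,\nu)-KI(\nu,\mu,d)\le u_1(d,\nu)+\mathbf E_Q[x]\le u_1(\nu)+\mathbf E_\nu[x].$$
Hence $m(1,K)\le r_1(K)$ for $K>0$. Since $I$ is bounded above, $m(1,0)\le\liminf_{K\downarrow0}m(1,K)$. Other weights add nothing, because $m(c,cK)=c\,m(1,K)$. ∎

### B.5. Proof of Proposition 3

Here $u(\mathcal M)=[0,2]$. For $\zeta\in[0,1/2]$, let
$$\eta_G:=\tfrac34(1-\zeta),\qquad\eta_B:=\tfrac32(1+\zeta),\qquad\alpha:=\eta_G\eta_B,\qquad\beta:=9\eta_G/\eta_B.$$
The subscripts refer to good and bad output. Equation (8) is $\alpha=\beta^\zeta$, and $\beta$ decreases from $9/2$ to $3/2$.

The function $\log\alpha-\zeta\log\beta$ has derivative $-\log\beta<0$. It is positive at $0$ and negative at $1/10$. So $\zeta^*$ is unique and below $1/10$. The derivative of $\log\alpha/\log\beta$ has the same sign as this function, which gives
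$$\max_{\zeta\in[0,1/2]}\frac{\log\alpha}{\log\beta}=\zeta^*.\tag{17}$$

**Step 1: $r_1(K)\le1+2\zeta^*$ for every $K$.** Let $\mu$ prescribe the custom service, and work with probability $2/3$. Then $\mu\in\mathcal M$, and good output has probability $2/3$. Each $\nu$ below also prescribes the custom service. The seller is indifferent between efforts when the transfer after good output exceeds that after bad output by $4$.

Suppose $K=4/\log\beta$ for some $\zeta\in[0,1/2]$. Let $\nu$ prescribe work with probability $2\zeta$. Let the transfers after good and bad output be
$$\begin{aligned}&(K\log\eta_G,\ K\log\eta_B)&&\text{if shirking is recommended},\\&(K\log(3\eta_G),\ K\log(\eta_B/3))&&\text{if work is recommended}.\end{aligned}$$
The first difference is negative and the second is $4$, so these transfers enforce $\nu$. The left sides of (3) are $(1-\zeta)/(2\eta_G)=2/3$ and $(1+\zeta)/(2\eta_B)=1/3$. After either recommendation, the value is $1+\frac K2\log\alpha$. By (17), this is at most $1+2\zeta^*$.

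If $K<4/\log(9/2)$, use the same formulas with $\zeta=0$. Work is never recommended, so they remain feasible, and the value $1+\frac K2\log(9/8)$ is lower than at $K=4/\log(9/2)$.

If $K>4/\log(3/2)$, choose $\nu$ whose good-output probability $\pi\in(2/3,3/4)$ satisfies $\pi/(1-\pi)=2e^{4/K}$. After either recommendation, pay $K\log(3\pi/2)$ for good output and $K\log(3(1-\pi))$ for bad output. The difference is $4$, and (3) holds with equality. The value is $1+\frac K2\log(9\pi(1-\pi)/2)<1$.

**Step 2: Equality at one price.** Set $\zeta=\zeta^*$ and $K=4/\log\beta$. Let $\eta(y)$ be $\eta_G$ or $\eta_B$ after a custom order and $1$ after a basic order. Every $\mu\in\mathcal M$ has $\mathbf E_\mu[\eta]\le1$, because good output has probability at least $2/3$ given a custom order, $\eta_G<\eta_B$, and $\frac23\eta_G+\frac13\eta_B=1$.

Take any feasible triple in (2). Let $\Gamma\ge0$ be the left side of (1) for the deviation from work to shirking. By (3), the objective is at least
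$$\mathbf E_\nu\big[u_1+x+K\eta e^{-x/K}-K\big]-2\Gamma.$$
This is a $\nu$-average of four terms, one for each profile. At a profile with work, subtracting $2\Gamma$ adds $2$ to the payoff and changes the weights on $x$ from $(3/4,1/4)$ to $(1/4,3/4)$. For $q,c>0$ and all real $x$,
$$qx+Kce^{-x/K}\ge Kq+Kq\log(c/q).$$
Applying this inequality to each output bounds the four terms below as follows.

| Profile | Lower bound |
|---|---|
| Shirk, basic | $2$ |
| Shirk, custom | $1+\frac K2\log\alpha=1+2\zeta^*$ |
| Work, custom | $2+\frac K2\log\alpha-\frac K4\log\beta=1+2\zeta^*$ |
| Work, basic | $3-\frac K2\log3$ |

Since $\zeta^*<1/10$, we have $\beta>3.6$, so the last entry exceeds $1.2>1+2\zeta^*$. Hence $\sup_Kr_1(K)=1+2\zeta^*$.

Theorem 1 and Proposition 2(c) give the seller's interval in (a). At every profile the buyer's payoff is at most $1-u_1/2$, with equality on the efficiency frontier. Corollary 1 therefore gives her highest limit payoff, $1/2-\zeta^*$.

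**Step 3: Transcendence.** Suppose $\zeta^*=k/j$ in lowest terms, with $0<k<j$. Equation (8) becomes
$$3^{2(j-k)}(j-k)^{j-k}(j+k)^{j+k}=2^{3j-k}j^{2j}.$$
Thus $3$ divides $j$, and it divides neither $j-k$ nor $j+k$. The exponent of $3$ is then $2(j-k)$ on the left and at least $2j$ on the right, a contradiction. So $\zeta^*$ is irrational.

The Gelfond–Schneider theorem states that $b^c$ is transcendental whenever $b\ne0,1$ is algebraic and $c$ is algebraic and irrational. If $\zeta^*$ were algebraic, $\alpha$ and $\beta>1$ would be algebraic, contradicting $\alpha=\beta^{\zeta^*}$.

**Step 4: Parts (b) and (c).** The seller guarantees $1$ by shirking, and the custom order holds him to $1$. Hence $m(1,0)=1$. Part (b) follows from Proposition 2(b), Theorem 1, and Corollary 1.

For (c), let $\underline w$ be the infimum of the seller's payoffs under recursive mediation. Any such equilibrium has a first-period distribution $\mu\in\mathcal M$, enforced by $x=\frac\delta{1-\delta}(W^+-\underline w)\ge0$. Conditional on a recommendation to work, the expected good-minus-bad transfer is at least $4$. Since $x\ge0$, this implies $\mathbf E_\mu[x]\ge3\mu(\text{work})$. Buyer obedience gives $\mu(\text{work})\ge\frac23\mu(\text{custom})$. Therefore
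$$u_1(\mu)+\mathbf E_\mu[x]\ge2-\mu(\text{custom})+2\mu(\text{work})\ge2.$$
Taking the infimum over equilibria yields $\underline w\ge2(1-\delta)+\delta\underline w$, so $\underline w=2$. Only shirking with a basic order gives the seller this payoff, and that profile is a stage equilibrium. ∎
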